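# The price of an unknown noise law in linear bandits with probabilistic distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolla et al. introduced a linear bandit in which arm $x\in\mathbb R^d$ pays $x^\top(\theta+N)$, the coordinates of $N$ are i.i.d., and arms are ranked by a probability-weighted value from cumulative prospect theory. They obtained $\tilde O(d\sqrt n)$ regret when the noise law is known, and left the case of an unknown law open. We resolve this case up to constants in the exponent. For every Hölder-continuous weight function other than the identity, and for $d\ge3$ and $n\ge d^3$, the minimax regret is
$$n\exp\Big(-\Theta\Big(\sqrt{\log n}+\tfrac{\log n}{d}\Big)\Big).$$
Thus the $\sqrt n$ rate is lost, already in dimension seven, but the average regret still vanishes at a dimension-free rate. For identifying an $\epsilon$-optimal arm, the unknown law costs $(1/\epsilon)^{\Theta(\min\{d,\log(1/\epsilon)\})}$ samples. The upper bounds come from a non-adaptive design that learns the reward distributions of all arms at once. The lower bounds use a Riesz product to hide a single good direction inside i.i.d. noise.

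## I. Introduction

Many people buy both lottery tickets and insurance, although each loses money on average. Cumulative prospect theory [2] and rank-dependent utility [3] account for such choices by passing probabilities through a weight function $w:[0,1]\to[0,1]$. The *weight-distorted reward* of a random variable $Y$ is
$$\mu(Y)=\int_0^\infty w(\mathbb P(Y>z))\,dz-\int_0^\infty w(\mathbb P(Y<-z))\,dz. \tag{1}$$
It equals $\mathbb EY$ when $w$ is the identity.

Kolla, Prashanth, Gopalan, Jagannathan, Fu and Marcus [1] brought this criterion to bandit problems. For large sets of arms they proposed the reward model
$$r=x^\top(\theta+N),\qquad N_1,\dots,N_d\ \text{i.i.d. with law }\nu. \tag{2}$$
One may think of an investor who divides money among $d$ ventures of the same kind and sees only the total return. The noise sits inside the parameter, so arms differ in the shape of their reward distributions as well as in their means.

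The linear bandit algorithms of [1] need to know $\nu$ in order to evaluate (1). The authors suggest that online estimation should remove this assumption, and leave the question open [1, Section V-A]. The suggestion is natural, since one univariate law is shared by all coordinates and all arms. We determine what it costs not to know this law, under both objectives studied in [1].

### A. Regret minimization with an unknown noise law

For every $w$ other than the identity, the minimax regret over $n$ rounds has two regimes. It is $n^{1-\Theta(1/d)}$ when $d\le\sqrt{\log n}$. In particular, no regret exponent below one is valid in all dimensions. When $\sqrt{\log n}\le d\le n^{1/3}$, the deterioration stops, and the regret is $n\exp(-\Theta(\sqrt{\log n}))$.

The obstacle is that the characteristic function of a reward is a product of $d$ factors, and one vanishing factor conceals all the others. The cost saturates because all the factors come from the same positive definite function, which can be large or small in only a limited number of patterns.

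### B. Best arm identification with an unknown noise law

Write $\ell=\log(1/\epsilon)$. We show that $O(d^2/\epsilon^2)+\exp(O(\ell\min\{d,\ell\}))$ samples suffice to estimate the values of all arms within $\epsilon$. The samples are chosen non-adaptively and serve a whole class of weight functions simultaneously. The second term is necessary even for an adaptive algorithm that seeks one $\epsilon$-optimal arm for one weight function. The table summarizes the results.

| Noise law | Weight | Regret | Samples for an $\epsilon$-optimal arm |
|---|---|---|---|
| Known | Any | $\tilde O(d\sqrt n)$ [1] | $O(d^2/\epsilon^2)$ |
| Unknown | Identity | $\tilde O(d\sqrt n)$ [4] | $O(d^2/\epsilon^2)$ |
| Unknown | Any other | $ne^{-\Theta(\sqrt{\log n}+(\log n)/d)}$ | $O(d^2/\epsilon^2)+e^{\Theta(\ell\min\{d,\ell\})}$ |

### C. Related work

The closest work after [1] is that of Dey, Bhore and Ghosh [5]. They allow the noise to range over a known class of densities, bounded above and below on a common interval. Their regret bound involves a distributional eluder dimension, which they evaluate for a linearly parameterized family and its kernel extension. This does not determine the rate in (2), where the reward laws are convolutions of an arbitrary sub-Gaussian law.

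Saux and Maillard [6] assume that the risk measure itself is linear in the arm. Cardoso and Xu [7] rely on convexity. Ezer, Peled-Cohen and Mansour [8] study parameter noise under the expected reward. To our knowledge, neither of our bounds was known for (2) with general arm sets.

Several of our tools come from elsewhere.

- Products of characteristic functions are used in network tomography [9].
- Our bases play the role of barycentric spanners [10]. They are built from the maximal dissociated sets of additive combinatorics [11].
- Up to constants, Lemma 3 can also be deduced from the optimal sparsifiers for abelian Cayley graphs of Basu, Kothari, Meka and Tudose [12]. We give a direct proof using Maurey's sampling argument and self-correction in the spirit of [13].
- Hiding an oscillating direction in a Gaussian is familiar from [14], [15]. Here the coordinates must be i.i.d., which we arrange with a classical Riesz product [16].

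Section II describes the model. Section III presents the algorithm and the bounds, and Section IV concludes. Detailed proofs are in Appendices A and B.

## II. Linear bandit model

Let $|\cdot|$ denote the Euclidean norm. Let $\mathcal N$ be the set of laws of real random variables $Z$ with $\mathbb Ee^{tZ}\le e^{t^2/2}$ for all $t\in\mathbb R$. Such a $Z$ has mean zero, variance at most $1$, one-sided tails at most $e^{-z^2/2}$, and $\mathbb EZ^4\le16$. We make two assumptions.

**(A1)** The function $w$ is nondecreasing, $w(0)=0$, $w(1)=1$, and $|w(p)-w(p')|\le L|p-p'|^\alpha$ for some $L>0$ and $\alpha\in(0,1]$.

**(A2)** The arm set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$, $|\theta|\le1$, and $\nu\in\mathcal N$.

The learner knows $w$, $\mathcal X$ and the horizon, but not the instance $(\theta,\nu)$. Each play returns (2) with a fresh copy of $N$. Put $\mu_x=\mu(x^\top(\theta+N))$ and $\mu_*=\sup_{x\in\mathcal X}\mu_x$. The letters $c,C$ denote positive constants that depend at most on $w$ and may change from line to line.

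For real $a$, we have $\mu(aY)=a\mu(Y)$, and
$$|\mu(Y+a)-\mu(Y)|\le2|a|,\qquad |\mu(a+Y)-\mu(a+Y')|\le L\int_{\mathbb R}|F_Y-F_{Y'}|^\alpha, \tag{3}$$
where $F_Y$ is the distribution function of $Y$. The first inequality is [1, Lemma 1], and the second follows from (A1). The law of $x^\top N$ lies in $\mathcal N$, so (3) gives $|\mu_x|\le C$.

### A. Regret minimization

The regret of the plays $x_1,\dots,x_n$ is $R_n=\sum_{j\le n}(\mu_*-\mu_{x_j})$. The minimax regret is
$$R^*(n,d)=\sup_{\mathcal X}\ \inf_{\text{algorithms}}\ \sup_{\theta,\nu}\ \mathbb ER_n .$$

### B. Best arm identification

Let $n^*(\epsilon,d)$ be the least budget with the following property. For every $\mathcal X$, some algorithm using that many plays recommends an arm $x$ with $\mu_x\ge\mu_*-\epsilon$, with probability at least $2/3$ on every instance.

## III. Linear bandit algorithms and lower bounds

### A. Estimating the weight-distorted rewards

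Let $\phi$ be the characteristic function of $\nu$, and put
$$f(u)=\prod_{i=1}^d\phi(u_i),\qquad u\in\mathbb R^d .$$
Then $t\mapsto f(tx)$ is the characteristic function of $x^\top N$. We aim to recover $f(tx)$ for all arms and all $|t|\le T$ while playing few arms. Below, $T$ is an integer exceeding an absolute constant, and $S=T^{603}$. Numerical exponents have not been optimized.

The first lemma covers the region where $f$ is not negligible by sets on which it stays away from zero.

**Lemma 1 (Cells).** *There is a family of at most $\exp(C\log^2T)$ subsets of $\{u\in\mathbb R^d:|u|\le T\}$, called cells, with the following property. For every $\nu\in\mathcal N$ and every $u$ with $|u|\le T$ and $|f(u)|\ge1/T$, some cell contains $u$ and satisfies $|f|\ge T^{-602}$ throughout. The constant $C$ is absolute.*

*Proof.* See Appendix A-1. ∎

On such a set, a few values of $f$ determine the rest.

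**Lemma 2 (Bases).** *Every set $\mathcal V\subset\{|u|\le T\}$ has a subset $\Lambda$ of size at most $S^{12}$, called its basis, and coefficients $a_b(u)\in\{0,\pm1\}$ for $u\in\mathcal V$ and $b\in\Lambda$, with the following property. For every $\nu\in\mathcal N$ such that $|f|\ge1/S$ on $\Lambda$,*
$$\Big|f(u)-\prod_{b\in\Lambda}f(b)^{a_b(u)}\Big|\le\frac1S\qquad\text{for all }u\in\mathcal V .$$

*Proof.* See Appendix A-2. ∎

Neither the cells nor the bases depend on $\nu$. This leads to the following Weighted Characteristic Function algorithm.

---

**Algorithm W-CF**

**Input:** $\mathcal X,\epsilon,\delta$. Set $T=\lceil C\epsilon^{-4/\alpha}\rceil$ and $\mathcal U=\{tx:x\in\mathcal X,\ |t|\le T\}$.

1. *Design.* If $d\le\log T$, let $\mathcal D$ be a maximal $1/(2T)$-separated subset of $\mathcal U$. Otherwise, intersect each cell with $\mathcal U$, and let $\mathcal D$ be the union of the bases of these sets.
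2. *Sampling.* For each $b\in\mathcal D$, write $b=tx$ with $|t|\le T$, and play $x$ for $K=\lceil S^{31}\log(12|\mathcal D|/\delta)\rceil$ rounds. From the rewards $r_j$ and their average $\bar r$, compute $\hat f(b)=K^{-1}\sum_je^{\mathrm it(r_j-\bar r)}$.
3. *Extrapolation.* Let $u\in\mathcal U$. If $d\le\log T$, set $\tilde f(u)=\hat f(b)$ for a nearest $b\in\mathcal D$. Otherwise, call a cell *trusted* if $|\hat f|\ge2/S$ on its basis. Set $\tilde f(u)=\prod_b\hat f(b)^{a_b(u)}$, using any trusted cell that contains $u$. If there is none, set $\tilde f(u)=0$.
4. *Laws.* For each arm $x$, choose $\hat Z_x$ with law in $\mathcal N$ and characteristic function within $1/T$ of $t\mapsto\tilde f(tx)$ on $[-T,T]$. If there is none, set $\hat Z_x=0$.
5. *Means.* Compute the least squares estimate $\hat\theta$ from $Cd^2\epsilon^{-2}\log(1/\delta)$ plays of a G-optimal design.

**Output:** $\hat\mu_x=\mu(x^\top\hat\theta+\hat Z_x)$ for $x\in\mathcal X$.

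---

Rounding the estimates to a fine countable grid makes all choices measurable.

**Theorem 1 (Sample complexity of estimating all arms).** *Assume (A2). Let $\epsilon,\delta\in(0,1/3]$ and $\ell=\log(1/\epsilon)$. W-CF makes at most*
$$\Big(\frac{Cd^2}{\epsilon^2}+e^{C\ell\min\{d,\ell\}}\Big)\log\frac1\delta$$
*non-adaptive plays, where $C$ depends only on $(L,\alpha)$. With probability at least $1-\delta$, we have $|\hat\mu_x-\mu_x|\le\epsilon$ simultaneously for all $x\in\mathcal X$ and all $w$ satisfying (A1) with these parameters.*

*Proof.* See Appendix A-3. ∎

### B. Regret minimization with an unknown noise law

The next result shows that the exponential term in Theorem 1 is intrinsic.

**Theorem 2 (Lower bound).** *For each $m\ge3$ there is a compact subset $\mathcal X_m$ of the unit sphere of $\mathbb R^m$ with the following property. Let $w$ satisfy (A1) and differ from the identity, and let $n\ge3$. For every algorithm that plays $n$ arms of $\mathcal X_m$ and then recommends one, there is an instance satisfying (A2) on which, with probability at least $3/4$, each of these $n+1$ arms is suboptimal by at least*
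$$\Delta(n,m)=c^m\,n^{-2/(m-2)}(\log n)^{-3/2}.$$

*Proof sketch.* Start from Gaussian noise and select an arm $x$. Modulate the noise density at the frequencies $\Omega x_1,\dots,\Omega x_m$, with $\Omega$ large. A Riesz product keeps the density nonnegative while giving each frequency a constant amplitude.

An arm detects the modulation only if all of its coordinates resonate at once. Almost every arm therefore retains a Gaussian reward, up to a negligible error. The distribution function of arm $x$, however, acquires a ripple of height $c^m/\Omega$. Any nonlinear $w$ responds to a suitably placed ripple at second order, and there are roughly $\Omega^{m-2}$ directions in which it could be hidden. The full proof is in Appendix B. ∎

For $m=7$, Theorem 2 gives regret at least $cn^{3/5}(\log n)^{-3/2}$ on one fixed arm set.

**Theorem 3 (Minimax regret).** *Let $w$ satisfy (A1) and differ from the identity. Put $\Gamma=\max\{\sqrt{\log n},(\log n)/d\}$. For all $d\ge3$ and $n\ge d^3$,*
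$$n\,e^{-C\Gamma}\le R^*(n,d)\le Cn\,e^{-c\Gamma}.$$

*Proof.* For the upper bound, take $\epsilon=e^{-c\Gamma}$ with $c$ small. If $\epsilon>1/3$, the claim follows from $R_n\le Cn$. Otherwise, run W-CF with $\delta=1/n$, and then keep playing an arm whose estimate is within $\epsilon$ of $\sup_x\hat\mu_x$.

Here $\ell\min\{d,\ell\}\le c\log n$ and $\Gamma\le\log n$. Exploration therefore lasts at most
$$(Cn^{2/3+2c}+n^{Cc})\log n\le Cn^{3/4}$$
rounds. Hence $\mathbb ER_n\le Cn^{3/4}+3n\epsilon+C\le Cne^{-c\Gamma}$.

For the lower bound, take $m=\min\{d,\lceil\sqrt{\log n}\rceil+2\}$ and embed $\mathcal X_m$ in $\mathbb R^d$. For every $n\ge3$,
$$\log\frac1{\Delta(n,m)}\le Cm+\frac{6\log n}{m}+\frac32\log\log n\le C\Gamma. \tag{4}$$
Theorem 2 gives $R^*(n,d)\ge\frac34n\Delta(n,m)$. ∎

### C. Best arm identification with an unknown noise law

**Theorem 4 (Minimax sample complexity).** *Let $w$ satisfy (A1) and differ from the identity. For $d\ge3$, $\epsilon\le c$ and $\ell=\log(1/\epsilon)$,*
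$$e^{c\ell\min\{d,\ell\}}\le n^*(\epsilon,d)\le\frac{Cd^2}{\epsilon^2}+e^{C\ell\min\{d,\ell\}}.$$

*Proof.* For the upper bound, apply Theorem 1 with accuracy $\epsilon/3$ and $\delta=1/3$. Recommend an arm whose estimate is within $\epsilon/3$ of the supremum.

Conversely, if a budget $n\ge3$ suffices, Theorem 2 and (4) force $\ell\le C\Gamma$. Thus $\log n\ge\min\{\ell^2/C^2,\,d\ell/C\}$. For small $\epsilon$ this excludes $n=3$, and hence all smaller budgets. ∎

**Remark 1.** The proofs allow separate weights $w^+$ and $w^-$ for gains and losses. Theorem 1 is unchanged. The lower bounds hold whenever $w^+$ is not concave or $w^-$ is not convex. Take $\zeta=1$ or $\zeta=-1$, respectively, in Appendix B, where the other weight enters only the error terms. This covers the weights of [2] and conditional value at risk.

**Remark 2.** The lower bound uses real-valued features. If the arms are $0$–$1$ vectors with a common scaling, the law of $x^\top N$ depends only on the number of ones. At most $d$ laws then have to be estimated.

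## IV. Conclusions

In the linear model of [1] with an unknown noise law, expected value is the only criterion of the form (1), under (A1), that can be optimized with polynomially many samples. Every other weight function has quasi-polynomial sample complexity, and non-adaptive exploration is optimal up to constants in the exponent. Our results are statistical. We do not determine those constants, and we make no claim that W-CF is computationally efficient.

## Appendix A. Proofs for the upper bound

### 1) Proof of Lemma 1

We first count characteristic functions on a cyclic group, up to constant factors in their distance from $1$.

**Lemma 3.** *Let $Q,J\ge2$ be integers. There is a family of at most $(Q+2)^{102J+240\log Q}$ functions on $\mathbb Z_Q$ with the following property. For every integer-valued random variable $M$, the function $\rho(k)=(\mathbb E\sin^2(\pi kM/Q))^{1/2}$ satisfies*
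$$\rho/2\le\bar\rho\le\max\{8\rho,2^{-J}\}$$
*for some member $\bar\rho$.*

*Proof.* We have $\rho(0)=0$ and $\rho\le1$. Minkowski's inequality gives $\rho(k\pm k')\le\rho(k)+\rho(k')$. Put $B_j=\{\rho\le2^{-j}\}$ and $b_j=|B_j|\ge1$. Starting from $A_0=\mathbb Z_Q$, we construct sets with short descriptions such that
$$B_{j+2}\subset A_j\subset B_{j-1},\qquad 0\le j\le J. \tag{5}$$

Suppose that $A_{j-1}$ is given. The function $1-\rho^2$ is the characteristic function of a variable equal to $0,M,-M$ with probabilities $\frac12,\frac14,\frac14$. If $M_j$ is a sum of $4^j$ independent copies of that variable, then
$$\mathbb E\cos(2\pi kM_j/Q)=(1-\rho(k)^2)^{4^j}.$$
This is at least $0.75$ on $B_{j+1}$ and less than $0.37$ outside $B_j$.

Draw $s_j=\lceil60\log(5b_{j-2}/b_{j+2})\rceil$ independent copies of $M_j$. Let $A$ consist of the $k\in A_{j-1}$ for which the empirical average of the cosine is at least $0.56$. Define the error set
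$$\mathcal E=(B_{j+1}\setminus A)\cup(A\setminus B_j)\subset A_{j-1}\subset B_{j-2}.$$
Hoeffding's inequality gives $\mathbb E|\mathcal E|\le b_{j-2}e^{-s_j/60}\le b_{j+2}/5$. Fix a draw with $|\mathcal E|\le b_{j+2}/5$, and put
$$A_j=\big\{k:\ \#\{v:\ v\in A,\ v-k\in A\}>b_{j+2}/2\big\}.$$

For any $k$, at most $2b_{j+2}/5$ elements $v$ have $v$ or $v-k$ in $\mathcal E$. If $k\in B_{j+2}$, every $v\in B_{j+2}$ has $v,v-k\in B_{j+1}$. At least $3b_{j+2}/5$ of these pairs lie in $A$, so $k\in A_j$. Conversely, if $k\in A_j$, some $v$ has $v,v-k\in A\setminus\mathcal E\subset B_j$, so $k\in B_{j-1}$. This proves (5).

Set $\bar\rho(k)=2^{-j}$ for the largest $j\le J$ with $k\in A_j$. The required inequalities follow from (5).

The function $\bar\rho$ is determined by the draws modulo $Q$ and the numbers $b_{j+2}\in\{1,\dots,Q\}$. The sum of the logarithms telescopes, giving $\sum_js_j\le100J+240\log Q$. With one separator per level, the description is a string of length at most $102J+240\log Q$ over $Q+1$ symbols. ∎

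*Profiles.* Let $D(s)=1-|\phi(s)|^2=\mathbb E(1-\cos sW)$, where $W$ is the difference of two independent samples from $\nu$. We construct a family of at most $\exp(C\log^2T)$ nonnegative functions $\Psi$ such that, for every $\nu$, some member satisfies
$$D(s)\le\Psi(s)\le265\,\big(D(s)+s^2/T^2\big),\qquad |s|\le T. \tag{6}$$

First let $|s|\le1/T$, and write $v$ for the variance of $\nu$. Since $\mathbb EW^4\le38$, we have $vs^2-2s^4\le D(s)\le vs^2$. Round $v$ up to a multiple $\bar v$ of $T^{-2}$. Then $\Psi(s)=\bar vs^2+s^2/T^2$ satisfies (6) on this range.

Next let $1/T<|s|\le T$. Apply Lemma 3 with $Q=T^{11}$, $J=\lceil2\log_2T\rceil$, and $M$ the nearest integer to $T^6W/(2\pi)$. If $k$ is the nearest integer to $T^5s$, then
$$\mathbb E|sW-2\pi kM/Q|\le T^{-5}(\mathbb E|W|+\pi).$$
Hence $|D(s)-2\rho(k)^2|\le T^{-4}\le s^2/T^2$. It follows that $\Psi(s)=8\bar\rho(k)^2+s^2/T^2$ satisfies (6) on this range. The number of pairs $(\bar v,\bar\rho)$ is at most $\exp(C\log^2T)$.

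*Cells.* For each $\Psi$, consider the vectors with
$$|u|\le T,\qquad \sum_i\Psi(u_i)\le600\log T. \tag{7}$$
Call a coordinate *heavy* if $\Psi(u_i)>1/2$. There are at most $1200\log T$ heavy coordinates. Round them to the nearest multiples of $T^{-2}$, and group the vectors according to the resulting multiset. These groups are the cells. Each $\Psi$ produces at most $(2T^3+2)^{1200\log T}$ of them.

Suppose that $|u|\le T$ and $|f(u)|\ge1/T$, and choose $\Psi$ satisfying (6). Since
$$\sum_iD(u_i)\le-\log|f(u)|^2\le2\log T,$$
the vector $u$ satisfies (7). Let $u'$ lie in its cell.

The function $\phi$ is $1$-Lipschitz and bounded by $1$. Its product over the heavy coordinates of $u'$ therefore has modulus at least
$$1/T-1200T^{-2}\log T\ge1/(2T).$$
On the other coordinates, $D\le1/2$, so $|\phi|=(1-D)^{1/2}\ge e^{-D}\ge e^{-\Psi}$. Their product has modulus at least $T^{-600}$ by (7). Thus $|f(u')|\ge T^{-602}$. ∎

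### 2) Proof of Lemma 2

Put $\xi=S^{-10}$, and consider the bins $I_k=[(k-\frac12)\xi,(k+\frac12)\xi)$ for $|k|\le S^{11}$. Associate with $u$ the features
$$\sum_{i:\,u_i\in I_k}(u_i-k\xi)^j,$$
with $j=0,1,2,3$ when $k\ne0$, and $j=2,3$ when $k=0$. There are at most $9S^{11}$ features. Each has modulus at most $4S^{22}$, because $|u|\le S$ and at most $4S^{22}$ coordinates lie outside $I_0$. Let $v(u)$ be the vector of features rounded to the nearest multiples of $S^{-40}$. The counts, given by $j=0$, are unaffected by this rounding.

Call a subset of $\mathcal V$ *dissociated* if its subsets have pairwise distinct sums of $v$. A set of size $S^{12}$ has at most $(8S^{74}+1)^{9S^{11}}<2^{S^{12}}$ such sums, so it is not dissociated. Let $\Lambda$ be a maximal dissociated set. Maximality gives, for every $u\in\mathcal V$,
$$v(u)=\sum_{b\in\Lambda}a_b(u)v(b),\qquad a_b(u)\in\{0,\pm1\}. \tag{8}$$

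Call a bin *used* if it is $I_0$ or contains a coordinate of some $b\in\Lambda$. By the counts in (8), all coordinates of $u$ lie in used bins.

Now suppose that $|f|\ge1/S$ on $\Lambda$. Then $|\phi|\ge1/S-\xi\ge1/(2S)$ on every used bin. The first four derivatives of $\phi$ are bounded by $16$. On each used bin, $\phi$ therefore has a continuous logarithm $\chi$ with $|\chi^{(j)}|\le CS^4$ for $0\le j\le4$. On $I_0$ we take $\chi(0)=0$, and $\chi'(0)=0$ because $\nu$ is centered.

Let $y\in\Lambda\cup\{u\}$. Expand each $\chi(y_i)$ to third order around the center $k\xi$ of its bin. Since $|y_i-k\xi|\le\min\{\xi,|y_i|\}$, the remainders total at most $CS^4\xi^2|y|^2\le CS^{-14}$. Rounding the features contributes at most $CS^4S^{11}S^{-40}$. Hence
$$f(y)=\exp\big(\mathcal L(v(y))+O(S^{-14})\big)$$
for a complex linear functional $\mathcal L$ that does not depend on $y$. By (8),
$$\prod_bf(b)^{a_b(u)}=f(u)\exp(O(S^{-2})).$$
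The claim follows because $|f(u)|\le1$. ∎

### 3) Proof of Theorem 1

*Number of plays.* If $d\le\log T$, then $|\mathcal D|\le(1+4T^2)^d$. Otherwise, Lemmas 1 and 2 give $|\mathcal D|\le\exp(C\log^2T)$. Since $\log T\le C\ell$, the stated bound follows.

*Characteristic functions.* Apply the sub-Gaussian tail bound to $\bar r-x^\top\theta$. Apply Hoeffding's inequality to the real and imaginary parts of $e^{\mathrm it(r_j-x^\top\theta)}$. By a union bound, with probability at least $1-\delta/2$,
$$|\hat f(b)-f(b)|\le(T+2)\sqrt{2\log(12|\mathcal D|/\delta)/K}\le S^{-15}\qquad(b\in\mathcal D).$$
We claim that on this event $|\tilde f-f|\le1/T$ on $\mathcal U$.

For $d\le\log T$, this follows from $|f(u)-f(u')|\le\mathbb E|(u-u')^\top N|\le|u-u'|$.

For $d>\log T$, a trusted cell has $|f|\ge1/S$ on its basis. Each basis estimate then has relative error at most $S^{-14}$, so the product in step 3 has relative error $O(S^{-2})$. Lemma 2 gives $|\tilde f(u)-f(u)|\le2/S$. If no trusted cell contains $u$, then $|f(u)|<1/T$. Otherwise the cell supplied by Lemma 1 would be trusted, since $T^{-602}\ge3/S$. This proves the claim.

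*Distribution functions.* The law of $x^\top N$ is now feasible in step 4. Let $g$ be the difference between the characteristic functions of $x^\top N$ and $\hat Z_x$, and let $G$ be the difference between their distribution functions. Then $|g|\le2/T$ on $[-T,T]$, and $|g(t)|\le\min\{t^2,2\}$ everywhere. Split Plancherel's integral at $|t|=1$ and $|t|=T$ to obtain
$$\int G^2=\frac1{2\pi}\int\frac{|g(t)|^2}{t^2}\,dt\le\frac1{2\pi}\Big(\frac4T+\frac8{T^2}+\frac8T\Big)\le\frac4T.$$
Also $|G(z)|\le e^{-z^2/2}$. By Hölder's inequality and the choice of $T$,
$$L\int|G|^\alpha\le L\int|G(z)|^{\alpha/2}e^{-\alpha z^2/4}dz\le CT^{-\alpha/4}\le\epsilon/2. \tag{9}$$

*Means.* For this step we may work in the span of $\mathcal X$. The Kiefer–Wolfowitz theorem [17, Chapter 21] supplies a distribution $\pi$ on at most $d(d+1)/2$ arms such that $x^\top(\sum_y\pi(y)yy^\top)^{-1}x\le d$ for all arms $x$.

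Play each $y$ in its support $\lceil K'\pi(y)\rceil$ times, and let $\Sigma$ be the resulting Gram matrix. For a fixed design with independent $1$-sub-Gaussian errors,
$$(\hat\theta-\theta)^\top\Sigma(\hat\theta-\theta)\le8\big(d\log6+\log(2/\delta)\big)$$
with probability at least $1-\delta/2$ [17, Chapter 20]. Take $K'=Cd^2\epsilon^{-2}\log(1/\delta)$. The Cauchy–Schwarz inequality then gives $|x^\top(\hat\theta-\theta)|\le\epsilon/4$ for all arms. Together with (3) and (9), this proves the theorem. ∎

## Appendix B. Proof of Theorem 2

Let $\gamma$ be the standard Gaussian density, and let $\bar\Phi(s)=\int_s^\infty\gamma$.

### 1) A nonlinear weight responds at second order

For a Gaussian density $h$ with variance $\tau^2<1$ and for small $|\lambda|$, define
$$V(\lambda)=\int_{\mathbb R}\big[w(\bar\Phi+\lambda h)-w(\bar\Phi)\big].$$

**Lemma 4.** *Under (A1), $V$ is twice continuously differentiable near $0$. If $w$ is not concave, some $h$ gives $V''(0)>0$. If $w$ is not convex, some $h$ gives $V''(0)<0$.*

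*Proof.* The functions $h/\gamma$ and $h'/\gamma$ are bounded, as are their derivatives. For small $|\lambda|$, the function $\bar\Phi+\lambda h$ is therefore a decreasing diffeomorphism from $\mathbb R$ onto $(0,1)$. Let $z_\lambda$ be its inverse. By Fubini's theorem and implicit differentiation,
$$V(\lambda)=\int_0^1(z_\lambda-z_0)\,dw,\qquad \partial_\lambda z_\lambda=\frac{h}{\gamma-\lambda h'}(z_\lambda).$$
The first two $\lambda$-derivatives of $z_\lambda(p)$ are continuous and uniformly bounded, so $V$ is $C^2$. Differentiating once more gives
$$\partial_\lambda^2z_\lambda\big|_{\lambda=0}=\frac{(h^2/\gamma)'}{\gamma}(z_0).$$
Define a locally finite measure $\kappa$ on $\mathbb R$ by $\int u\,d\kappa=\int_0^1(u/\gamma)(z_0(p))\,dw(p)$. Then $V''(0)=\int(h^2/\gamma)'\,d\kappa$.

As $h$ varies, $h^2/\gamma$ runs through all Gaussian densities of variance less than $1$, up to positive factors. Suppose that $V''(0)\le0$ for every $h$. Then the convolution of $\kappa$ with each such density is nondecreasing.

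Take centered densities and let their variance tend to zero. The convolutions converge to $\kappa$ as distributions, by dominated convergence with $\int\gamma\,d\kappa=1$. Hence $\kappa$ has a nonnegative distributional derivative, and so it has a nondecreasing density. It follows that $w$ is absolutely continuous and that this density is $w'(\bar\Phi(s))$. Thus $w$ is concave. The other assertion follows by reversing the inequalities. ∎

Since $w$ is not the identity, we may fix a sign $\zeta\in\{\pm1\}$ and a density $h$, with mean $s_1$ and variance $\tau^2<1$, such that $\zeta V''(0)>0$. We also fix $\beta\in(0,1)$ such that
$$\beta(2g+|g'|)\le\gamma \tag{10}$$
for every Gaussian density $g$ with variance $\tau^2$ and mean in $[-|s_1|,|s_1|]$. These choices depend only on $w$.

### 2) The arm set

Put $\sigma=10^{-m}$ and
$$\mathcal X_m=\{x:\ |x|=1,\ \ 10^{i-m}\le x_i\le2\cdot10^{i-m}\ (i\le m-2),\ \ x_{m-1}\ge0,\ \ x_m=0.99\}.$$
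The first $m-2$ coordinates are free, and they determine $x_{m-1}\in[0.139,0.142]$. Every arm has $x_1\ge10\sigma$ and $x_{i+1}\ge5x_i$.

Consequently, if $a$ is a nonzero integer vector whose last nonzero entry has index $j$, then
$$\tfrac34x_j\le|a^\top x|\le\tfrac54x_j\ \ \text{if }\|a\|_\infty=1,\qquad |a^\top x|\ge5\sigma\ \ \text{if }\|a\|_\infty\le2. \tag{11}$$

Let $k=\lceil(8n3^{m^2})^{1/(m-2)}\rceil$, so that $k\le C^mn^{1/(m-2)}$. Let $\mathcal G\subset\mathcal X_m$ be the grid of $k^{m-2}$ arms given by
$$x_i=10^{i-m}+10\sigma j_i/k,\qquad j_i\in\{0,\dots,k-1\},\quad i\le m-2.$$
Say that $y\in\mathcal X_m$ *resonates* with $x\in\mathcal G$ if some nonzero matrix $M\in\{0,\pm1\}^{m\times m}$ satisfies
$$\operatorname{dist}(Mx,\mathbb Ry)<\sigma^2/k. \tag{12}$$

**Lemma 5.** *Each $y\in\mathcal X_m$ resonates with at most $3^{m^2}$ grid arms. If $y=x$, the only nonzero matrices satisfying (12) are $\pm I$.*

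*Proof.* Suppose that $M\ne0$ and $|Mx-ty|<\sigma^2/k$. By (11), $|t|\ge\sigma$, so $|t|y_i\ge10\sigma^2$. Thus $|(Mx)_i|$ lies between $0.9|t|y_i$ and $1.1|t|y_i|$, and
$$|(Mx)_{i+1}|\ge4|(Mx)_i|>0.$$
By (11), the last nonzero indices of the rows of $M$ are strictly increasing. So $M$ is lower triangular with diagonal entries $\pm1$.

Forward substitution gives $|M^{-1}z|\le2^m|z|$. Hence $x$ is within $\sigma/k$ of the line $\mathbb RM^{-1}y$. Two unit vectors with positive entries that are this close to one line are within $\pi\sigma/k$ of each other. Distinct grid arms are at least $10\sigma/k$ apart. Each $M$ therefore accounts for at most one grid arm.

If $y=x$, the first row gives $|t-M_{11}|<\sigma^2/x_1\le\sigma/10$. Hence $|(M-M_{11}I)x|<5\sigma$, and (11) forces $M=M_{11}I$. ∎

### 3) The noise laws

Set
$$H=C_0\sqrt{m^2+\log n},\qquad\Omega=\frac{Hk}{\sigma^2},\qquad\lambda=\frac{2(\beta/2)^m}{\Omega},\qquad\eta=e^{-\tau^2H^2/16}.$$
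The constant $C_0=C_0(w)$ will be chosen large. Until it is fixed, all other constants are independent of it.

Fix $x\in\mathcal G$ and a phase $\psi$. Let $g$ be the Gaussian density with variance $\tau^2$ and mean $s_1/\sum_ix_i$. It satisfies (10), since $\sum_ix_i\ge1$. With $\omega=\Omega x$, define
$$q(z)=\gamma(z)+\beta g(z)\Big(\prod_{i<m}(1+\cos\omega_iz)-1\Big)+\frac\beta{\omega_m}\big(g(z)\sin(\omega_mz+\psi)\big)'.$$
For large $C_0$ we have $\omega_m\ge1/\tau$, and (10) gives $0\le q\le2^m\gamma$.

Let $e_1,\dots,e_m$ be the coordinate vectors. Expand $q=\sum_aq_a$, where $a$ ranges over $\pm e_m$ and the vectors in $\{0,\pm1\}^m$ with $a_m=0$. The terms are $q_0=\gamma$,
$$q_a=\beta2^{-\|a\|_1}g(z)e^{\mathrm i(a^\top\omega)z}\quad(a\ne0,\ a_m=0),\qquad q_{e_m}=\overline{q_{-e_m}}=\frac\beta{2\mathrm i\omega_m}\big(g(z)e^{\mathrm i(\omega_mz+\psi)}\big)'.$$
Each satisfies $|q_a|\le\gamma$. Writing $\hat q(u)=\int q(z)e^{\mathrm iuz}dz$, we have
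$$\hat q_{e_m}(u)=-\frac{\beta u}{2\omega_m}e^{\mathrm i\psi}\hat g(u+\omega_m),\qquad |\hat q_a(u)|\le e^{-\tau^2(u+a^\top\omega)^2/4}\ \ \text{for all }a. \tag{13}$$
For $a=\pm e_m$, the bound uses $|u|/\omega_m\le1+\tau|u\pm\omega_m|$ and $(1+s)/2\le e^{s^2/4}$.

For an arm $y$, let $p_y$ be the density of the image of $\prod_jq(z_j)\,dz$ under $z\mapsto y^\top z$. Then $p_y=\sum_Mp_{y,M}$, where row $M_j$ of the matrix $M$ selects the term $q_{M_j}$ in coordinate $j$. Since $|y|=1$, we have $p_{y,0}=\gamma$ and $|p_{y,M}|\le\gamma$. By (13),
$$|\hat p_{y,M}(t)|=\prod_j|\hat q_{M_j}(ty_j)|\le e^{-\tau^2|ty+\Omega Mx|^2/4}.$$
If (12) fails, then $|ty+\Omega Mx|^2\ge H^2+(t-t_0)^2$ for some $t_0$. Fourier inversion gives $|p_{y,M}|\le\eta^4/\tau$. Taking the geometric mean of the two bounds yields
$$|p_{y,M}|\le\eta^2\sqrt{\gamma/\tau}. \tag{14}$$

For $y=x$ and $M=I$, the choice of $g$ gives $\prod_j\hat g((t+\Omega)x_j)=\hat h(t+\Omega)$. Therefore
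$$\hat p_{x,I}(t)=-(\beta/2)^m\frac t\Omega e^{\mathrm i\psi}\hat h(t+\Omega),\qquad p_{x,I}+p_{x,-I}=\lambda\big(h(s)\sin(\Omega s+\psi)\big)'.$$
Define
$$p_x^*=\gamma+\lambda\big(h(s)\sin(\Omega s+\psi)\big)',$$
and put $p_y^*=\gamma$ for every $y$ that does not resonate with $x$. By (10), $p_x^*$ is a probability density bounded by $2\gamma$.

Sum (14) over at most $3^{m^2}$ matrices and use Lemma 5. For large $C_0$, this gives $|p_y-p_y^*|\le\eta\sqrt\gamma$ for $y=x$ and for every non-resonant $y$. In particular, $(\int q)^m=1+O(\eta)$. If $Z$ has i.i.d. coordinates with density $q/\int q$, then for these arms
$$y^\top Z\ \text{ has density }\ p_y^*+O(\eta\sqrt\gamma). \tag{15}$$

### 4) The instances and the gap

Define an instance by
$$N_i=\frac{\zeta(Z_i-\mathbb EZ_1)}{2H},\qquad\theta=\frac\zeta{2H}\Big(\frac{H}{0.99}e_m+(\mathbb EZ_1)\sum_{i\le m}e_i\Big).$$
Arm $y$ then pays $\zeta(H+y^\top Z)/(2H)$.

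The density of $Z_1$ is at most $2^{m+1}\gamma$. Hence $\mathbb Ee^{Z_1^2/4}\le2^{m+2}$, and Jensen's inequality gives $\mathbb Ee^{Z_1^2/(4m+8)}\le2$. By the standard characterizations of sub-Gaussian variables [18, Sections 2.5–2.6], we have $|\mathbb EZ_1|\le C\sqrt m$, and $Z_1-\mathbb EZ_1$ is sub-Gaussian with parameter $C\sqrt m$. Since $H\ge C_0m$, assumption (A2) holds for large $C_0$.

The survival function of $p_x^*$ is $G_\psi(s)=\bar\Phi(s)-\lambda h(s)\sin(\Omega s+\psi)$. Put
$$J(\psi)=\int_{\mathbb R}\big[w(G_\psi)-w(\bar\Phi)\big].$$
The error in (15) changes distribution functions by $O(\eta e^{-s^2/4})$. By (3), it changes $\mu(H+y^\top Z)$ by $O(\eta^\alpha)$.

Moreover, $|G_\psi-\bar\Phi|\le\gamma$. The region $s<-H$ therefore contributes $O(\eta^\alpha)$, both to $J(\psi)$ and to the difference of the loss integrals in (1). For every non-resonant $y$, we conclude that
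$$\mu_x-\mu_y=\frac{\zeta J(\psi)+O(\eta^\alpha)}{2H}. \tag{16}$$

Average over $\psi$, shifting the phase separately for each $s$. Fubini's theorem and Lemma 4 give
$$\frac1{2\pi}\int_0^{2\pi}J(\psi)\,d\psi=\frac1{2\pi}\int_0^{2\pi}V(\lambda\sin\psi)\,d\psi=\frac{V''(0)}4\lambda^2+o(\lambda^2).$$
As $\lambda\le1/C_0$, for large $C_0$ there is a phase with $\zeta J(\psi)\ge|V''(0)|\lambda^2/8$. We fix this phase.

We have $\log(1/\lambda)\le C(m+\log n)+\log H$, whereas $\log(1/\eta)=\tau^2H^2/16$. For large $C_0$, the error term in (16) is thus at most half of the main term. Every non-resonant arm then satisfies
$$\mu_*-\mu_y\ge\frac{|V''(0)|\lambda^2}{32H}\ge c^m n^{-2/(m-2)}(\log n)^{-3/2}, \tag{17}$$
where the last constant depends on $w$ and $C_0$.

### 5) The good arm is not found

Let the *null instance* be the one above with $Z$ standard Gaussian. For $x\in\mathcal G$, let $\mathcal H_x$ be the event that one of the $n+1$ played or recommended arms resonates with $x$.

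By Lemma 5, at most $(n+1)3^{m^2}$ of these events occur on any run. Since $|\mathcal G|\ge8n3^{m^2}$, some $x$ satisfies
$$\mathbb P_{\rm null}(\mathcal H_x)\le\frac{n+1}{8n}\le\frac16.$$

Couple the runs of the algorithm on the null instance and on the instance built from this $x$. By (15), each play of a non-resonant arm breaks the coupling with probability at most $C\eta$. On the instance built from $x$, the event $\mathcal H_x$ therefore has probability at most $1/6+Cn\eta$. Fix $C_0$ large enough that this is at most $1/4$ and that the earlier requirements hold.

Outside $\mathcal H_x$, inequality (17) applies to all $n+1$ arms. This proves Theorem 2. ∎
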